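# Sharp R-orders of symmetric Secant-like methods, and Kantorovich's constant in Hilbert spaces for small parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernández-Verón, Hueso and Martínez showed that a family of Secant-like methods with symmetric nodes converges quadratically when the operator is smooth and the divided difference is the integral mean of the derivative. We study this family for every parameter $\lambda\in(0,1]$, assuming only that the divided difference has a first-order expansion at a regular solution. The linear term of the expansion is a skew bilinear map. The length of its derived series fixes a guaranteed R-order, which is one of $2,\ 1.6956\ldots,\ 1.6439\ldots,\ \dots,\ (1+\sqrt5)/2$, and each value is attained. The quadratic case includes operators that are not differentiable on any neighborhood of the solution. The usual componentwise divided difference can lose order two, and we restore it for smooth systems without additional evaluations. We also prove a semilocal theorem for divided differences that are Lipschitz up to an additive constant. In Hilbert spaces, with $\lambda\le2/9$, the integral divided difference and two starting points close enough to each other, it gives convergence under the Newton–Kantorovich condition $L\eta<1/2$, whose constant is optimal.

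*2020 Mathematics Subject Classification.* 65H10, 65J15, 47J25.

*Key words and phrases.* Secant-like methods, Kurchatov's method, divided differences, R-order, semilocal convergence.

## 1. Introduction

Many problems of applied mathematics lead to an equation

$$F(x)=0,\tag{1.1}$$

where $F:D\subseteq X\to Y$ is continuous, $X$ and $Y$ are real Banach spaces, and $D$ is non-empty, open and convex. Newton's method is the standard way to approximate a solution $x^*$. When $F'$ is expensive or does not exist, it is replaced by a first-order divided difference, that is, a bounded linear operator $[u,v;F]$, given for $u\ne v$, such that

$$[u,v;F](u-v)=F(u)-F(v).\tag{1.2}$$

The Secant method and the Secant-like methods of Hernández and Rubio [7] arise in this way, and their order is $\varphi=(1+\sqrt5)/2$. To recover order two, Hernández-Verón, Hueso and Martínez [8] place the nodes symmetrically about the current iterate:

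$$\begin{cases}x_{-1}\neq x_0\text{ given in }D,\quad\lambda\in(0,1],\\ y_n=x_n-\lambda(x_n-x_{n-1}),\quad z_n=x_n+\lambda(x_n-x_{n-1}),\\ x_{n+1}=x_n-[y_n,z_n;F]^{-1}F(x_n).\end{cases}\tag{1.3}$$

The value $\lambda=1$ gives Kurchatov's method [10]. The limit case $\lambda=0$ is Newton's method, which we leave aside. Closely related families appear in [4, 5].

In more than one variable, (1.2) does not determine the divided difference. The two usual choices are the integral one,

$$[u,v;F]=\int_0^1F'(u+t(v-u))\,dt,\tag{1.4}$$

and, in $\mathbb R^m$ with canonical basis $\varepsilon_1,\dots,\varepsilon_m$, the componentwise one,

$$[u,v;F]\varepsilon_j=\frac{F(u_1,\dots,u_j,v_{j+1},\dots,v_m)-F(u_1,\dots,u_{j-1},v_j,\dots,v_m)}{u_j-v_j},\tag{1.5}$$

where the quotient is read as a partial derivative if $u_j=v_j$.

The main theorem of [8], Theorem 2.1 there, gives local order two for (1.3) when $F$ is sufficiently differentiable in $\mathbb R^m$. Its proof uses (1.4), whereas the computations in [8] use (1.5). For Kurchatov's method, quadratic convergence is also known under Lipschitz conditions on the divided differences of first and second order [2, 13], and the domains of convergence are refined in [1, 3]. Under a first-order Lipschitz condition alone, the usual estimate gives order $\varphi$. The closest antecedent of our analysis is due to Grau-Sánchez, Noguera and Amat [6]. They observed, for Ostrowski-type methods, that (1.5) can lower the order when $F$ has mixed second derivatives, and they proposed a symmetrized difference of about twice the cost.

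Our first objective is to extend the main theorem of [8] to every divided difference that has a first-order expansion at $x^*$, in the sense of condition (O) below. We attach to the expansion an index $k\in\{1,2,\dots,\infty\}$ and prove that the R-order is at least $\tau_k$, where

$$\tau_1=2>\tau_2=1.6956\ldots>\tau_3=1.6439\ldots>\dots>\tau_\infty=\varphi .$$

The case $k=1$ gives quadratic convergence under weaker hypotheses than those just mentioned. For Lipschitz divided differences, $k=1$ is also necessary for the quadratic error estimate. In two variables $k\le2$, so the order always exceeds $\varphi$. Every $\tau_k$ is attained with (1.5) on a quadratic system, so the theorem of [8] does not carry over to (1.5). For smooth systems we give a divided difference that has $k=1$ and needs as many evaluations as (1.5).

Our second objective is semilocal convergence when the divided difference has modulus of continuity $\omega(s,t)=c+K(s+t)$, which allows non-differentiable operators. We obtain a closed-form condition that is weaker than that of [8, Theorem 3.2] for such $\omega$. In Hilbert spaces and for $\lambda\le 2/9$, its constant is that of the Newton–Kantorovich theorem [9] and cannot be improved. Sharp conditions are classical for the Secant method [12], but we know of none for (1.3).

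Section 2 deals with the order and Section 3 with semilocal convergence. Section 4 contains the examples that prove sharpness, and Section 5 the conclusions.

Throughout, $A_n=[y_n,z_n;F]$, $e_n=x_n-x^*$, and $\overline{B(x,\varrho)}$ is the closed ball with center $x$ and radius $\varrho$. If some $x_n$ solves (1.1), the sequence is continued as a constant. Otherwise consecutive iterates are different, so that $y_n\ne z_n$.

## 2. Local order of convergence

Following [12], a sequence $\{x_n\}$ has R-order at least $\tau>1$ if $\|e_n\|\le Bb^{\tau^n}$ for some $B>0$ and $b\in(0,1)$. The R-order is exactly $\tau$ if a lower bound of the same form also holds.

Let $F(x^*)=0$. The only hypothesis of our main theorem is the following.

**(O)** There are a bounded invertible operator $\Gamma:Y\to X$ and a bounded bilinear map $S:X\times X\to X$ such that, in operator norm,

$$\Gamma[x-h,x+h;F]=I+S(h,\cdot)+O\big(\|x-x^*\|+\|h\|^2\big)$$

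for $x$ near $x^*$ and small $h\neq0$.

We first obtain the error equation.

**Lemma 2.1.** *Under (O), $S(h,h)=0$ for all $h\in X$. If $x_{n-1}$ and $x_n$ are close enough to $x^*$, then $x_{n+1}$ is well defined and*

$$\|e_{n+1}\|\le C\|e_n\|\big(\|e_n\|+\|e_{n-1}\|\big),\tag{2.1}$$

$$e_{n+1}=-\lambda S(e_{n-1},e_n)+O\big(\|e_n\|^2+\|e_n\|\|e_{n-1}\|^2\big),\tag{2.2}$$

*with constants independent of $x_{n-1}$ and $x_n$.*

*Proof.* By (1.2) and (O) with $x=x^*$,

$$\Gamma\big(F(x^*+h)-F(x^*-h)\big)=2h+2S(h,h)+O(\|h\|^3).$$

Adding the same identity for $-h$ gives $S(h,h)=O(\|h\|^3)$, so $S(h,h)=0$ by homogeneity.

Applying (1.2) and (O) to the nodes $x^*$ and $x_n$ gives $\Gamma F(x_n)=e_n+O(\|e_n\|^2)$. Taking $x=x_n$ and $h=\lambda(e_n-e_{n-1})$ in (O), we get $\Gamma A_n=I+E_n$, where

$$E_n=-\lambda S(e_{n-1},\cdot)+O\big(\|e_n\|+\|e_{n-1}\|^2\big).$$

Near $x^*$ we have $\|E_n\|\le1/2$. Hence $A_n$ is invertible and

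$$(I+E_n)e_{n+1}=E_ne_n+O(\|e_n\|^2).$$

This gives (2.1). Consequently $E_ne_{n+1}=O(\|e_n\|(\|e_n\|+\|e_{n-1}\|)^2)$, and (2.2) follows. □

The leading term of (2.2) has the same size as for the Secant method. However, it pushes the errors towards the span of the values of $S$, and $S$ may vanish on that subspace. To measure this effect, we borrow the derived series from the theory of Lie algebras:

$$V_0=X,\qquad V_{j+1}=\overline{\operatorname{span}}\{S(u,v):u,v\in V_j\}.$$

The *index* $k$ is the least positive integer with $V_k=\{0\}$, and $k=\infty$ if there is none. Thus $k=1$ means $S=0$.

For finite $k$, let $\tau_k$ be the unique root $t>1$ of

$$\sum_{i=1}^{k-1}t^{-(2i-1)}+2t^{-(2k-1)}=1,\tag{2.3}$$

and put $\tau_\infty=\varphi$. The left side of (2.3) decreases in $t$. For $t>\sqrt2$ it also decreases strictly in $k$, with limit $t/(t^2-1)$, which equals $1$ at $t=\varphi$. Hence $\tau_k$ decreases strictly from $\tau_1=2$ to $\varphi$. The number $\tau_2$ is the real root of $t^3=t^2+2$.

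For finite $k$ and $\tau=\tau_k$, define

$$p_0=\tau,\qquad \tau p_{j+1}=1+p_j/\tau\quad(0\le j<k).\tag{2.4}$$

Then $p_k$ is the left side of (2.3) at $t=\tau$. Since $p_1=2/\tau<p_0$ and the recurrence preserves order,

$$2\ge\tau=p_0>p_1>\dots>p_k=1.\tag{2.5}$$

**Theorem 2.2.** *Let $\lambda\in(0,1]$ and suppose that (O) holds with index $k$. If $x_{-1}$ and $x_0$ are close enough to $x^*$, then (1.3) is well defined and converges to $x^*$ with R-order at least $\tau_k$. In particular, the R-order is at least $2$ if $S=0$, and at least $1.6956\ldots$ if $\dim X=2$.*

*Proof.* By (2.1), for starting points close to $x^*$ all iterates are defined and $\|e_{n+1}\|\le\|e_n\|/2$ for $n\ge0$. The numbers $u_n=2C\|e_n\|$ satisfy $u_{n+1}\le u_n(u_n+u_{n-1})/2$. Since $1+1/\varphi=\varphi<2$, induction gives $u_n\le2^{-\varphi^n}$ whenever this holds for $n=-1,0$. This settles the case $k=\infty$.

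Let $k$ be finite, $\tau=\tau_k$ and $a_{n,j}=\operatorname{dist}(e_n,V_j)$. Then $a_{n,0}=0$ and $a_{n,k}=\|e_n\|$. Fix $j<k$. For $i=n-1,n$ choose $v_i\in V_j$ with $\|e_i-v_i\|\le2a_{i,j}$, so that $\|v_i\|\le3\|e_i\|$. We have

$$S(e_{n-1},e_n)=S(v_{n-1},v_n)+S(e_{n-1}-v_{n-1},e_n)+S(v_{n-1},e_n-v_n),$$

and the first term on the right lies in $V_{j+1}$. By (2.2), there is a constant $M\ge1$ such that

$$a_{n+1,j+1}\le M\big(a_{n-1,j}\|e_n\|+\|e_{n-1}\|a_{n,j}+\|e_n\|^2+\|e_n\|\|e_{n-1}\|^2\big).\tag{2.6}$$

We claim that

$$4Ma_{n,j}\le2^{-p_j\tau^n}\qquad(0\le j\le k,\ n\ge-1).\tag{2.7}$$

For $n=-1,0$ this holds if the starting errors are at most $1/(16M)$. Suppose that it holds for $n-1$ and $n$. The four products in (2.6) are then bounded by $(4M)^{-2}2^{-q\tau^n}$, with $q$ equal respectively to

$$1+p_j/\tau,\qquad 1/\tau+p_j,\qquad 2,\qquad 1+2/\tau .$$

By (2.5), the first of these numbers is the smallest, and by (2.4) it equals $\tau p_{j+1}$. This proves (2.7) for $n+1$. Taking $j=k$ gives $4M\|e_n\|\le2^{-\tau^n}$.

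Finally, if $\dim X=2$, skewness gives $\dim V_1\le1$ and then $V_2=\{0\}$. □

For Lipschitz divided differences, the hypothesis of the quadratic case cannot be weakened, in the following sense.

**Corollary 2.3.** *Let $\lambda\in(0,1]$. Suppose that $[u,v;F]$ is Lipschitz in $(u,v)$ near $(x^*,x^*)$ and that $F'(x^*)$ is invertible. Then an estimate*

$$\|e_1\|\le C\|e_0\|\big(\|e_0\|+\|e_{-1}\|^2\big)$$

*holds for all starting pairs near $x^*$ if and only if (O) holds with $S=0$.*

*Proof.* Sufficiency follows from (2.2). For necessity, fix $v\in X$ and a small $h\ne0$. Take $x_{-1}=x^*-h/\lambda$ and $x_0=x^*+tv$, and let $t\to0$. Then $A_0$ tends to the invertible operator $B=[x^*-h,x^*+h;F]$, and $e_1/t\to v-B^{-1}F'(x^*)v$. Therefore

$$\|I-B^{-1}F'(x^*)\|\le C\|h\|^2/\lambda^2,$$

so $B=F'(x^*)+O(\|h\|^2)$. Moving the center from $x^*$ to $x$ changes $B$ by $O(\|x-x^*\|)$. □

Condition (O) holds with $S=0$ and $\Gamma=F'(x^*)^{-1}$ whenever this inverse exists, $F'$ is Lipschitz and $[x-h,x+h;F]=F'(x)+O(\|h\|^2)$. This covers (1.4) with $F''$ Lipschitz, and hence the setting of [8, Theorem 2.1]. It also covers Lipschitz divided differences of first and second order; see [2, (20)].

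However, (O) requires differentiability only at $x^*$. Take $F(x)=x+G(x)$ on $\mathbb R$, where $G(x)=x^2|\sin\log|x||$ and $G(0)=0$. The function $G$ is even and locally Lipschitz, with $|G'(x)|\le3|x|$ almost everywhere. Thus $|G(a)-G(b)|\le\frac32|a^2-b^2|$, and

$$\big|[x-h,x+h;F]-1\big|\le3|x|.$$

So (1.3) converges to $0$ with R-order at least two, although $F$ has corners at the points $\pm e^{-j\pi}$, which accumulate at $0$.

We now turn to the componentwise divided difference.

**Corollary 2.4.** *Let $X=Y=\mathbb R^m$, let $F''$ be Lipschitz near $x^*$, and let $\Gamma=F'(x^*)^{-1}$ exist. Then (1.5) satisfies (O) with*

$$S(h,v)=\sum_{i<j}(h_jv_i-h_iv_j)\,\Gamma\,\partial_i\partial_jF(x^*).\tag{2.8}$$

*Hence Theorem 2.2 applies, and $k=1$ exactly when all mixed second derivatives vanish at $x^*$.*

*Proof.* The $j$-th column of $[x-h,x+h;F]$ is

$$\frac12\int_{-1}^1\partial_jF\big(x+(-h_1,\dots,-h_{j-1},th_j,h_{j+1},\dots,h_m)\big)\,dt.$$

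Up to $O(\|x-x^*\|+\|h\|^2)$, this equals

$$\partial_jF(x^*)+\sum_{i>j}h_i\partial_i\partial_jF(x^*)-\sum_{i<j}h_i\partial_i\partial_jF(x^*).$$

Multiply by $v_j$, sum over $j$ and apply $\Gamma$. □

The test problem of [8] has no mixed terms, which agrees with the order two observed there.

For a general smooth system, order two can be restored without more evaluations. We combine one central difference with the classical device of forward differences whose step is as small as the error [11]. Given the nodes $x\pm h$, let $i$ be the first index with $|h_i|=\|h\|_\infty$ and put $t=\|h\|_\infty^2$. Define $A=[x-h,x+h;F]$ by

$$A\varepsilon_j=\frac{F(x+t\varepsilon_j)-F(x)}t\quad(j\ne i),\qquad Ah=\frac{F(x+h)-F(x-h)}2.\tag{2.9}$$

This operator satisfies (1.2). A step of (1.3) uses $m+2$ values of $F$ with (2.9) or with (1.5), and $2m+1$ with the symmetrized difference of [6].

**Proposition 2.5.** *Under the hypotheses of Corollary 2.4, the divided difference (2.9) satisfies (O) with $S=0$. With it, (1.3) converges locally with R-order at least two for every $\lambda\in(0,1]$.*

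*Proof.* Let $E=A-F'(x)$. Taylor's formula gives $E\varepsilon_j=O(\|h\|^2)$ for $j\ne i$, and $Eh=O(\|h\|^3)$. Hence

$$h_iE\varepsilon_i=Eh-\sum_{j\ne i}h_jE\varepsilon_j=O(\|h\|^3).$$

By the choice of $i$, we get $E=O(\|h\|^2)$. It remains to use $F'(x)=F'(x^*)+O(\|x-x^*\|)$. □

## 3. Semilocal convergence

We now impose conditions on the starting points and no longer assume that a solution exists. Put

$$\sigma=\begin{cases}4,&\text{if }X\text{ is a Hilbert space and }\lambda\le2/9,\\ 4+2\lambda,&\text{otherwise.}\end{cases}$$

We consider the following conditions (SL).

**(SL1)** $\|x_0-x_{-1}\|=\alpha>0$, $y_0,z_0\in D$, $A_0$ is invertible and $\|A_0^{-1}F(x_0)\|\le\eta$.

**(SL2)** There are $c\ge0$ and $K>0$ such that, for all $x\ne y$ and $u\ne v$ in $D$,

$$\|A_0^{-1}([x,y;F]-[u,v;F])\|\le c+K(\|x-u\|+\|y-v\|).$$

**(SL3)** The number $\gamma=c+2K\lambda\alpha$ satisfies $\gamma<1/2$ and

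$$\sigma K\eta\,(1-\gamma)\le(1-2\gamma)^2.$$

**(SL4)** $\overline{B(x_0,\varrho)}\subseteq D$, where $\varrho=(1-2\gamma)/(2K)$.

The constant $K$ may be increased as long as (SL3) holds, and this shrinks the ball in (SL4).

**Theorem 3.1.** *Let $\lambda\in(0,1]$. Under conditions (SL), the iterates $x_n$, $n\ge0$, of (1.3) are well defined, remain in $\overline{B(x_0,\varrho)}$ and converge to a solution $x^*$ of (1.1). If (O) holds at $x^*$ with index $k$, the R-order is at least $\tau_k$.*

*Proof.* We replace $F$ by $A_0^{-1}F$, translate $x_0$ to the origin and multiply the norm of $X$ by $2K$. The iteration is unaffected, and now

$$A_0=I,\quad K=\tfrac12,\quad\gamma=c+\lambda\alpha>0,\quad\varrho=1-2\gamma,\quad\eta(1-\gamma)\le2\varrho^2/\sigma.$$

The inductions below stop if an iterate solves (1.1). For $n\ge1$ put

$$d_n=x_n-x_{n-1},\qquad\Delta_n=\|d_n\|,\qquad b_n=\tfrac12(\|y_n\|+\|z_n\|).$$

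Let $W_1=\Delta_1$, and $W_n=\lambda\Delta_{n-1}+\|d_n-\lambda d_{n-1}\|$ for $n\ge2$.

Suppose that $x_n,y_n,z_n\in D$. Since $F(x_n)=([x_{n-1},x_n;F]-A_{n-1})d_n$, condition (SL2) gives

$$\|F(x_n)\|\le\Delta_n(\gamma+W_n/2).\tag{3.1}$$

For $n=1$ we have used $\|x_0-y_0\|+\|x_1-z_0\|\le\Delta_1+2\lambda\alpha$. Condition (SL2) also gives $\|A_n-I\|\le\gamma+b_n$. If $b_n<1-\gamma$, the Banach lemma shows that $x_{n+1}$ is defined and

$$(1-\gamma-b_n)\Delta_{n+1}\le\|F(x_n)\|.\tag{3.2}$$

We prove in each of the two cases that the iterates stay in the ball and that $\sum\Delta_n<\infty$.

*Case 1: $\sigma=4+2\lambda$.* Put $t_n=\Delta_1+\dots+\Delta_n$, $T=2\varrho/(2+\lambda)$ and

$$\Phi_n=\eta(1-\gamma)-\varrho t_n+\frac{t_n^2}2+\lambda\sum_{i=2}^n\Delta_{i-1}\Delta_i .$$

The last sum is at most the product of the sum of the odd-indexed $\Delta_i$ and the sum of the even-indexed ones. It is therefore at most $t_n^2/4$, and

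$$\Phi_n\le\frac{2+\lambda}4(T-t_n)^2.\tag{3.3}$$

We show by induction that $t_n\le T$ and $(1-\gamma-t_n)\Delta_{n+1}\le\Phi_n$. For $n=0$ this follows from $\Delta_1\le\eta$. Suppose that it holds for $n$. Since

$$1-\gamma-t_n>\varrho-t_n\ge\frac{2+\lambda}2(T-t_n),$$

(3.3) gives $t_n+2\Delta_{n+1}\le T$. Moreover, $\|y_{n+1}\|\le t_{n+1}-\lambda\Delta_{n+1}$ and $\|z_{n+1}\|\le t_{n+1}+\lambda\Delta_{n+1}$. So the new points lie in the ball, and $b_{n+1}\le t_{n+1}\le T$. Omitting the terms with $\Delta_n$ when $n=0$, we have

$$\begin{aligned}\Phi_{n+1}&=\Phi_n-(\varrho-t_n)\Delta_{n+1}+\tfrac12\Delta_{n+1}^2+\lambda\Delta_n\Delta_{n+1}\\&\ge\Delta_{n+1}\big(\gamma+\tfrac12\Delta_{n+1}+\lambda\Delta_n\big)\ge\|F(x_{n+1})\|.\end{aligned}$$

Now (3.2) completes the induction, and $\sum\Delta_n\le T$.

*Case 2: $X$ is a Hilbert space and $\lambda\le2/9$.* A change of direction between two steps increases $W_n$, but it also leaves the iterate farther from the boundary of the ball. We show that the second effect compensates for the first. Put $\kappa=6/5$, $r_n=\varrho-\|x_n\|$, $g_0=0$ and

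$$P_{n+1}=\frac{r_n^2}{2(r_n+\gamma)+\kappa g_n},\qquad g_{n+1}=P_{n+1}+r_{n+1}-r_n.\tag{3.4}$$

We prove the following assertions by induction on $n\ge0$:

- $(i)_n$ $r_n>0$ and $g_n\ge0$;
- $(ii)_n$ $P_n\le2P_{n+1}$, if $n\ge1$;
- $(iii)_n$ $x_{n+1}$ is defined and $\Delta_{n+1}\le P_{n+1}$.

They hold for $n=0$, because $\Delta_1\le\eta\le\varrho^2/(2(1-\gamma))=P_1$. Assume them up to $n$. Write $r,g,P$ for $r_n,g_n,P_{n+1}$, and $r',g',P'$ for $r_{n+1},g_{n+1},P_{n+2}$.

Since $r-r'\le\Delta_{n+1}\le P\le r/2$, we have $g'\ge0$ and

$$r'=r-P+g'\ge r/2+g'\ge P+g'.\tag{3.5}$$

This proves $(i)_{n+1}$. By (3.4), $r(r-2P)\ge2P\gamma$, so $r'(r-2P)\ge P\gamma$. Therefore

$$r'^2=r'P+r'(r-2P)+r'g'\ge P(r'+\gamma+\kappa g'/2),$$

which is $(ii)_{n+1}$.

Next we prove that

$$W_{n+1}\le P+\kappa(g+g').\tag{3.6}$$

This is clear for $n=0$. For $n\ge1$ we use the Hilbert space identity

$$\|d_{n+1}-\lambda d_n\|^2=(1+\lambda)(\Delta_{n+1}^2+\lambda\Delta_n^2)-\lambda\|d_n+d_{n+1}\|^2$$

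together with

$$\|d_n+d_{n+1}\|\ge|r_{n-1}-r'|=|P_n+P-(g+g')|.$$

Since $\Delta_n\le P_n$ and $\Delta_{n+1}\le P$, they give

$$\|d_{n+1}-\lambda d_n\|^2\le(P-\lambda P_n)^2+2\lambda(P_n+P)(g+g').$$

From $P_n\le2P$ and $\lambda\le2/9$ we obtain

$$\lambda(P_n+P)\le\tfrac23P\le\kappa(P-\lambda P_n).$$

Hence $\|d_{n+1}-\lambda d_n\|\le P-\lambda P_n+\kappa(g+g')$, and (3.6) follows.

By (3.1), (3.6) and (3.4),

$$2\|F(x_{n+1})\|\le P(2\gamma+P+\kappa g)+\kappa Pg',$$

$$r'^2=P(2\gamma+P+\kappa g)+g'\big(2(r-P)+g'\big).$$

We subtract, and use $P\le r-P$, $P'\le r'/2$ and $\kappa+\lambda<8/5$:

$$r'^2-2\|F(x_{n+1})\|\ge g'\big(\tfrac45(r-P)+g'\big)\ge\tfrac45g'r'\ge(\kappa+\lambda)g'P'.$$

By the definition of $P'$, this means

$$\|F(x_{n+1})\|\le P'(r'+\gamma-\lambda g'/2).\tag{3.7}$$

On the other hand,

$$\|y_{n+1}\|\le(1-\lambda)\|x_{n+1}\|+\lambda\|x_n\|,\qquad\|z_{n+1}\|\le\|x_{n+1}\|+\lambda P.$$

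By (3.5) both nodes lie in the ball, and

$$1-\gamma-b_{n+1}\ge r'+\gamma-\lambda g'/2>0.\tag{3.8}$$

Now (3.2), (3.7) and (3.8) give $(iii)_{n+1}$, and the induction is complete.

The numbers $P_n$ need not tend to zero, so summability requires a further argument. Let $n\ge2$ and $s_n=r_n-\lambda g_n/2$. By (3.5), $s_n\ge P_n$ and $s_n\ge r_n/2$. Also

$$W_n\le P_n+2\lambda P_{n-1}\le(1+4\lambda)P_n\le\tfrac{17}9s_n.$$

Thus (3.1), (3.2) and (3.8) give $(\gamma+s_n)\Delta_{n+1}\le(\gamma+\frac{17}{18}s_n)\Delta_n$. As $\gamma+s_n\le1$, we get

$$\Delta_n-\Delta_{n+1}\ge r_n\Delta_n/36.$$

Moreover, $\Delta_n\le2P_{n+1}\le r_n^2/\gamma$. Consequently

$$\sqrt{\Delta_n}-\sqrt{\Delta_{n+1}}\ge\frac{\Delta_n-\Delta_{n+1}}{2\sqrt{\Delta_n}}\ge\frac{\sqrt\gamma}{72}\,\Delta_n,$$

and summation gives $\sum\Delta_n<\infty$.

In both cases $\{x_n\}$ converges to a point $x^*$ of the closed ball. By (3.1) and continuity, $F(x^*)=0$. The assertion on the order is Theorem 2.2 applied to a tail of the sequence. □

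Uniqueness needs no further hypothesis.

**Theorem 3.2.** *Under conditions (SL), $x^*$ is the only solution of (1.1) in $\overline{B(x_0,\varrho)}$.*

*Proof.* Let $y^*\ne x^*$ be another solution in the ball. With the normalization above,

$$\|[x^*,y^*;F]-I\|\le\gamma+\varrho=1-\gamma<1.$$

So $[x^*,y^*;F]$ is invertible, which contradicts (1.2). □

In the differentiable case we recover the hypotheses of Kantorovich's theorem, with strict inequality.

**Corollary 3.3.** *Let $X$ be a Hilbert space and $0<\lambda\le2/9$. Suppose that $F$ is Fréchet differentiable, that $F'(x_0)$ is invertible, and that for some $L>0$ we have $\overline{B(x_0,1/L)}\subseteq D$ and*

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\quad(x,y\in D),$$

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta_0,\qquad L\eta_0<\tfrac12.$$

*Then, for every $x_{-1}\ne x_0$ close enough to $x_0$, the process (1.3) with (1.4) converges to a solution $x^*$. If $F''$ exists and is Lipschitz near $x^*$, the R-order is at least two.*

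*Proof.* For small $\alpha$, the Banach lemma gives $\|A_0^{-1}F'(x_0)\|\le\beta$, where $\beta=(1-L\lambda\alpha)^{-1}$. Thus (SL1) and (SL2) hold with $c=0$, $K=\beta L/2$ and $\eta=\beta\eta_0$. As $\alpha\to0$, we have $\gamma\to0$ and $4K\eta\to2L\eta_0<1$, so (SL3) holds for small $\alpha$. Finally, $\varrho<1/L$ gives (SL4) and the invertibility of $F'(x^*)$. If $F''$ is Lipschitz near $x^*$, then (O) holds with $S=0$. □

## 4. Examples and comparisons

### 4.1. The local case

We show that no value $\tau_k$ in Theorem 2.2 can be increased. We write $x_{n,j}$ for the $j$-th component of $x_n$.

**Theorem 4.1.** *Let $\lambda\in(0,1]$ and $k\in\{1,2,\dots,\infty\}$. Put $m=k$ if $k$ is finite and $m=3$ otherwise. There is a quadratic map $F:\mathbb R^m\to\mathbb R^m$, with $F(0)=0$ and $F'(0)=I$, for which (1.5) has index $k$ and the following holds. Every neighborhood of $(0,0)$ contains a non-empty open set of starting pairs from which (1.3), with (1.5), converges to $0$ with R-order exactly $\tau_k$.*

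*Proof.* By Theorem 2.2 and Corollary 2.4, only lower bounds for the errors are needed.

*The case $k=1$.* Take $F(\xi)=\xi+\xi^2$. Then $x_{n+1}=x_n^2/(1+2x_n)$, which has R-order exactly two for small $x_0\ne0$.

*The case $2\le k<\infty$.* Take

$$F_1(\xi)=\xi_1+\xi_k^2,\qquad F_{j+1}(\xi)=\xi_{j+1}+\xi_j\xi_k\quad(1\le j<k).$$

By (2.8), $S(h,v)=\sum_{j<k}(h_kv_j-h_jv_k)\varepsilon_{j+1}$. Hence $V_j=\operatorname{span}\{\varepsilon_{j+1},\dots,\varepsilon_k\}$ and the index is $k$. The first row of $A_n(x_{n+1}-x_n)=-F(x_n)$ reads

$$x_{n+1,1}=x_{n,k}^2-2x_{n,k}x_{n+1,k}.\tag{4.1}$$

For $1\le j<k$, the error equation (2.2) gives

$$x_{n+1,j+1}=\lambda x_{n-1,j}x_{n,k}-\lambda x_{n-1,k}x_{n,j}+O\big(\|x_n\|^2+\|x_n\|\|x_{n-1}\|^2\big).\tag{4.2}$$

Let $\tau=\tau_k$ and $q_j=\min\{1/\tau+p_j,\,2\}$. Since $1<p_j<\tau$ for $1\le j<k$, there is $\delta\in(0,1)$ such that

$$(1+\delta)(1+p_j/\tau)<(1-\delta)q_j\qquad(1\le j<k).\tag{4.3}$$

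Put $C_0=\log(2/\lambda)$. For a large number $N$, consider the conditions

$$\big|\log|x_{i,j}|+p_j\tau^iN\big|<\delta p_j\tau^iN-C_0\qquad(1\le j\le k).\tag{4.4}$$

For $i=-1,0$ they define a non-empty open set of starting pairs, which approaches $(0,0)$ as $N\to\infty$.

Suppose that (4.4) holds for $i=n-1,n$. The first term on the right of (4.2) has modulus at least $\lambda\exp(-(1+\delta)(1+p_j/\tau)\tau^nN)$. The remaining terms are $O(\exp(-(1-\delta)q_j\tau^nN))$. By (4.3), if $N$ is large enough, independently of $n\ge0$, then

$$\frac\lambda2\le\frac{|x_{n+1,j+1}|}{|x_{n-1,j}x_{n,k}|}\le\frac{3\lambda}2 .$$

In particular $|x_{n+1,k}|\le|x_{n,k}|/4$ for large $N$, so (4.1) gives $1/2\le|x_{n+1,1}|/x_{n,k}^2\le3/2$.

Thus each $\log|x_{n+1,j}|$ differs by at most $C_0$ from a sum of two logarithms controlled by (4.4). Since $\tau p_1=2p_k$ and $\tau p_{j+1}=p_k+p_j/\tau$, adding the two bounds proves (4.4) for $i=n+1$. Therefore $|x_{n,k}|\ge\exp(-(1+\delta)N\tau^n)$ for all $n$.

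*The case $k=\infty$.* In Euclidean $\mathbb R^3$, take

$$F(\xi)=\xi+(\xi_2\xi_3,\,-\xi_1\xi_3,\,\xi_1\xi_2).$$

Here $S(h,v)=v\times h$, so $V_j=\mathbb R^3$ for all $j$. For a small $\delta>0$, consider the open conditions

$$\|x_{n-1}\|<\frac\delta2,\qquad0<\|x_n\|<\delta\|x_{n-1}\|,\qquad\|x_{n-1}\times x_n\|>\frac12\|x_{n-1}\|\|x_n\|.\tag{4.5}$$

Suppose that they hold, and let $w=\lambda\,x_{n-1}\times x_n$. By (2.2), $\|x_{n+1}-w\|=O(\delta\|x_{n-1}\|\|x_n\|)$, which is at most $\|w\|/4$ if $\delta$ is small. Hence

$$\frac{3\lambda}8\|x_{n-1}\|\|x_n\|\le\|x_{n+1}\|\le\frac54\|x_{n-1}\|\|x_n\|.$$

Since $w\perp x_n$, we also have

$$\|x_n\times x_{n+1}\|\ge\tfrac34\|x_n\|\|w\|\ge\tfrac35\|x_n\|\|x_{n+1}\|.$$

So (4.5) passes from $n$ to $n+1$. If it holds for $n=0$, the numbers $u_n=3\lambda\|x_n\|/8$ satisfy $u_{n+1}\ge u_nu_{n-1}$. Therefore $u_n\ge a^{\varphi^n}$ for some $a\in(0,1)$. □

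### 4.2. The semilocal case

Take $F(x)=Kx^2-x+\eta$ on $\mathbb R$, with $x_0=0$. Then $A_0=-1$, and (SL1) and (SL2) hold with $c=0$ for all $\lambda$ and $\alpha$. If $4K\eta>1$, there is no solution. Since $\alpha$ can be arbitrarily small, *for no value of $\lambda$ can $\sigma$ be replaced by a number smaller than $4$*. The same example shows that the constant $1/2$ in Corollary 3.3 is optimal.

We next compare (SL3) with [8, Theorem 3.2], applied to $A_0^{-1}F$ with $\omega(s,t)=c+K(s+t)$ and $\eta>0$. The comparison concerns the numerical conditions only, since the two theorems use different balls. Put $\theta=K\eta$, $\mu=1-2\gamma$ and $\nu=1-\gamma$. That theorem requires a number $s=KR>0$ such that

$$s(H-q)=\theta H,\qquad H=\nu-2s-\lambda\theta>q,$$

where $q=\max\{\gamma+\theta,\ c+(1+2\lambda)\theta\}$. These relations imply $s>\theta$, then $(3+\lambda)\theta<\mu\le\nu$, and also

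$$2s^2-(\mu+(1-\lambda)\theta)s+\theta(\nu-\lambda\theta)\le0.$$

The discriminant is therefore non-negative, and

$$\frac{24\,\theta\nu}{3+\lambda}<8\theta(\nu-\lambda\theta)\le(\mu+(1-\lambda)\theta)^2\le\frac{16\mu^2}{(3+\lambda)^2}.$$

Thus $\frac32(3+\lambda)\theta\nu<\mu^2$. As $\frac32(3+\lambda)\ge4+2\lambda$, the conditions of [8] imply (SL3) for every $\lambda\in(0,1]$ and every norm.

For $c=0$ and $\alpha\to0$, the threshold of [8] is the smallest positive root of $(1+(1-3\lambda)\theta)^2=8\theta(1-\lambda\theta)$. Table 1 compares it with ours.

| $\lambda$ | 0.1 | 0.2 | 0.5 | 1 |
|---|---|---|---|---|
| [8, Theorem 3.2] | 0.156 | 0.144 | 0.118 | 0.092 |
| Theorem 3.1, any norm | 0.238 | 0.227 | 0.200 | 0.167 |
| Theorem 3.1, Hilbert norm | 0.250 | 0.250 | 0.200 | 0.167 |

*Table 1. Thresholds for $K\eta$ when $c=0$ and $\alpha\to0$. No threshold can exceed $0.250$.*

**Remark.** The scalar majorizing sequence given by the triangle inequality cannot reach the sharp constant. In the normalization of Section 3, with $\gamma=0$, that sequence is

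$$\Delta_0=0,\quad\Delta_1=\eta,\quad(1-t_n)\Delta_{n+1}=\Delta_n(\Delta_n/2+\lambda\Delta_{n-1})=\Phi_n .$$

If $t_n<1$ for all $n$, then $\Phi_n\to0$. But $\Phi_n\ge\eta-\frac12+\lambda\Delta_1\Delta_2$ for $n\ge2$, and $\Delta_2\ge\eta^2/2$. This forces $2\eta+\lambda\eta^3\le1$, which keeps $\eta$ away from $1/2$ for every $\lambda>0$.

## 5. Conclusions

Under the expansion (O), the guaranteed R-order of (1.3) is governed by the derived series of a skew bilinear map and does not depend on $\lambda\in(0,1]$. All the resulting orders are attained. Order two holds when the map vanishes, even for some operators that are not differentiable on any neighborhood of the solution. For smooth systems with a regular solution and the componentwise divided difference, the worst-case order is $1.6956\ldots$ in two variables and $(1+\sqrt5)/2$ in three. The divided difference (2.9) restores order two with the same number of evaluations.

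For moduli $c+K(s+t)$ we have weakened the semilocal condition of [8]. In Hilbert spaces with $\lambda\le2/9$, the new condition is optimal in the limit $c=0$, $\alpha\to0$. We do not claim that its dependence on $c$ and $\alpha$ is optimal, and we leave open whether $\sigma=4$ is admissible for larger $\lambda$ or for arbitrary norms.
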